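# The Complexity of Probabilistic Hyperproperties with Stuttering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-checking HyperLTL with stuttering is equivalent to truth in second-order arithmetic, and its decidable "simple" fragment admits one stuttering criterion for all comparisons between traces. We give a decidable logic for finite Markov chains in which every quantifier has its own criterion and the conclusion may use any number of further ones.

A sentence draws infinite traces at random. Each new trace is conditioned on sharing one entire observation with an earlier, almost-surely quantified trace. The sentence then asserts that two tuples of observations have the same conditional distribution. This expresses probabilistic noninterference given an infinite public input stream, agreement between the beliefs of asynchronous observers, and knowledge of such beliefs.

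We prove that model-checking is decidable, and in polynomial time for each fixed sentence. For parametric chains, the satisfying parameter values form an effectively semialgebraic set. The problem becomes undecidable if a single quantifier may condition on two observers.

## 1. Introduction

Information-flow policies are hyperproperties [CS10]: they compare several executions of a system. In an asynchronous system, each channel advances at its own pace, and an observer sees only the sequence of values on its channel. HyperLTL with stuttering [BPS21] and its generalization [BBST24] model this with LTL-definable stuttering criteria, which we call *clocks*.

Regaud and Zimmermann [RZ26a] showed that model-checking these logics is equivalent to truth in second-order arithmetic. The same holds for asynchronous HyperLTL [RZ26b]. The simple fragments of [BPS21, BBST24] regain decidability by using one clock for all comparisons between traces.

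Yet noninterference already involves three clocks, for secret input, public input, and public output. Even with two, the possibilistic requirement that every secret be compatible with every output is $\Pi^1_2$-hard (Remark 7.2).

When a system is randomized or runs under a random scheduler, the natural requirement is that secret input and public output be *conditionally independent* given the public input. We show that this version can be verified exactly, as part of a larger class of properties. There is no bound on the drift between clocks, and executions need not terminate.

The closest earlier work is the following.

- Probabilistic noninterference goes back to Gray [Gra92]. Halpern and O'Neill [HO08] treat secrecy as independence, also for asynchronous agents. Carelli and Finkbeiner [CF26] base a temporal logic on disintegration and express the stepwise, conditional-independence form of noninterference in it.
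- Ngo, Stoelinga, and Huisman [NSH13] verify a probabilistic form of observational determinism up to stuttering. AHyperPCTL [GDA+23] quantifies over schedulers that insert stuttering steps. Its decidable fragment bounds their memory.
- Harju and Karhumäki [HK91] decide multiplicity equivalence of multitape automata; see [Wor13, ACM24] for efficient algorithms. This is the natural tool for comparing *unconditioned* distributions on several channels.
- Chen and Kiefer [CK14] decide by linear programming whether one infinite observation almost surely distinguishes two Markov chains.

### Our Contributions

We introduce *sampling sentences*. Write $y\sim_Z x$ for "$y$ is a random trace conditioned on giving observer $Z$ the same infinite observation as $x$". The quantifier $\forall^{\mathrm{as}}$ means "almost surely", $\mathsf S$ samples a trace, and $\approx$ is equality of distributions. Noninterference reads

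$$\forall^{\mathrm{as}}x.\ \mathsf S y\sim_{\mathrm{In}}x.\ \mathsf S y'\sim_{\mathrm{In}}x.\ (\mathrm{Sec}[y],\mathrm{Out}[y])\approx(\mathrm{Sec}[y],\mathrm{Out}[y']). \tag{1}$$

Here Sec and Out may be replaced by any number of observers, all on different clocks. Different quantifiers may also use different observers:

$$\forall^{\mathrm{as}}x.\ \mathsf S y\sim_{Z}x.\ \mathsf S y'\sim_{Z'}x.\ \mathrm{Sec}[y]\approx\mathrm{Sec}[y'],$$

$$\forall^{\mathrm{as}}x.\ \forall^{\mathrm{as}}x'\sim_W x.\ \mathsf S y\sim_{Z}x.\ \mathsf S y'\sim_{Z}x'.\ \mathrm{Sec}[y]\approx\mathrm{Sec}[y'].$$

The first sentence says that $Z$ and $Z'$ reach the same posterior on the infinite secret stream. The second says that $W$ knows the posterior of $Z$. Table 1 lists our results.

| Model-checking problem | Complexity |
|---|---|
| HyperLTL with stuttering, transition systems | second-order arithmetic [RZ26a] |
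| Sampling sentences, finite Markov chains | decidable (Thm. 6.1) |
| A fixed sampling sentence | polynomial time (Thm. 6.1) |
| Parametric chains, quantified parameters | decidable (Cor. 6.3) |
| One quantifier conditions on two observers | undecidable (Thm. 7.1) |
| "With positive probability" replaces $\forall^{\mathrm{as}}$ | undecidable (Thm. 7.1) |

*Table 1. Our results and the possibilistic baseline.*

The proof has to overcome two obstacles. First, conditioning on an infinite observation cannot be checked prefix by prefix. Let a hidden bit set the bias of the public input to $1/3$ or $2/3$, and let both secret and output equal that bit. Then (1) holds, although independence fails given any finite prefix of the input. Section 4 reduces linear relations between limit posteriors to a linear program.

Second, a channel can lag arbitrarily far behind the conditioning observations. Section 5 replaces its unseen future by a rational formal series of polynomial size. That series need not describe any probability distribution, but it satisfies the relevant equations exactly when the true future does.

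## 2. Preliminaries

We use PLTL, i.e., LTL with the past operators $\mathbf Y$ and $\mathbf S$, over traces in $(2^{\mathrm{AP}})^\omega$. The all-ones vector is $\mathbf 1$, the unit vector at index $\pi$ is $\chi_\pi$, and $\sqsubseteq$ is the prefix order.

### 2.1. Markov Chains and Observers

A *Markov chain* $\mathcal M$ has finitely many states labeled by subsets of AP, an initial distribution, and a transition matrix. It induces a probability measure on traces. In algorithmic statements, all probabilities are rational and written in binary.

An *observer* $O=(\tau;\theta_1,\dots,\theta_n)$ is a tuple of PLTL formulas. It *ticks* at the positions satisfying $\tau\vee\mathbf G\neg\tau$, of which there are always infinitely many. At each tick it records the truth values of the $\theta_i$. This yields a word $O(\sigma)\in\Sigma_O^\omega$ for each trace $\sigma$, where $\Sigma_O=\{0,1\}^n$.

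For
$$\tau=\neg\mathbf Y\,\mathrm{true}\vee\bigvee_{\theta\in\Gamma}(\theta\leftrightarrow\neg\mathbf Y\theta),$$
the ticks are exactly the $\Gamma$-changepoints of [BPS21, RZ26a]. Observers with the same clock $\tau$ can be merged into one.

### 2.2. Sampling Sentences

A *sampling sentence* $\varphi$ has the form

$$\begin{aligned}
&\forall^{\mathrm{as}}x_0.\ \forall^{\mathrm{as}}x_1\sim_{W_1}x_{a_1}\cdots\forall^{\mathrm{as}}x_r\sim_{W_r}x_{a_r}.\ \ \mathsf S y_1\sim_{Z_1}x_{b_1}\cdots\mathsf S y_m\sim_{Z_m}x_{b_m}.\\
&\qquad (O_1^+[z_1^+],\dots,O_k^+[z_k^+])\approx(O_1^-[z_1^-],\dots,O_k^-[z_k^-]).
\end{aligned}$$

Here $a_i<i$ and $b_j\le r$, the $z_i^\pm$ are any of the variables, and $O_i^+$ and $O_i^-$ have the same alphabet $\Sigma_i$. We say that $y_j$ is *attached* to $x_{b_j}$.

To interpret $\varphi$, draw $x_0$ from $\mathcal M$. For each later quantifier $z\sim_Zx$, use fresh randomness to draw $z$ from the regular conditional distribution of $\mathcal M$ given $Z(z)=Z(x)$. Every variable has marginal distribution $\mathcal M$, so the choice of versions is irrelevant.

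Let $\mathbb M=\Sigma_1^*\times\dots\times\Sigma_k^*$. We call its components *tapes*, write $|u|$ for total length, and write $\bar\varepsilon$ for the empty tuple. For $u\in\mathbb M$, put

$$p^\pm(u)=\Pr\big(u_i\sqsubseteq O_i^\pm(z_i^\pm)\text{ for all }i\ \big|\ x_0,\dots,x_r\big).$$

The sentence *holds at $u$* if $p^+(u)=p^-(u)$ almost surely. We write $\mathcal M\models\varphi$ if it holds at every $u$. Equivalently, the two tuples almost surely have the same conditional distribution.

### 2.3. Multitape Series

Let $K$ be the ring of formal series $\sum_{u\in\mathbb M}f[u]\,u$ with real coefficients. Letters on different tapes commute. A *representation of size $d$* of a matrix $\Phi$ over $K$ is an expression $\Phi=L\Delta^{-1}R$. Here $L$ and $R$ are real, and $\Delta$ is a $d\times d$ matrix with invertible constant term whose entries are affine in the letters.

Sums are represented block-diagonally. Products, and inverses of matrices with invertible constant term, are represented by

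$$\Phi\Phi'=(L\ \ 0)\begin{pmatrix}\Delta&-RL'\\0&\Delta'\end{pmatrix}^{-1}\binom{0}{R'},\qquad 
\Phi^{-1}=-(0\ \ I)\begin{pmatrix}\Delta&R\\L&0\end{pmatrix}^{-1}\binom{0}{I}.$$

Thus sums and products add sizes, and inversion adds the dimension of $\Phi$. A Kronecker product with an $n\times n$ identity multiplies the size by $n$. Normalizing the constant term gives the form $L(I-T)^{-1}R$ with $T$ linear, which is a weighted $k$-tape automaton.

**Proposition 2.1.** *Let $\Phi$ have a representation of size $d$.*

1. [HK91] *If $\Phi\ne0$, then $\Phi[u]\neq0$ for some $u$ with $|u|<d$.*
2. [ACM24] *For a fixed number of tapes and rational weights, whether $\Phi=0$ is decidable in deterministic polynomial time.*

The proof of (1) applies to real weights. The polynomials over $\mathbb M$ embed in a division ring by the Malcev–Neumann theorem. Hence each row of $LT^\ell$ is a left linear combination of the corresponding rows of $L,\dots,LT^{d-1}$. Finally, $LT^\ell R$ is the degree-$\ell$ part of $\Phi$.

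In case (2), we can also find in polynomial time a tuple $u$ with $\Phi[u]\ne0$ and all components shorter than $d$, if $\Phi\neq0$. Restrict each tape by a deterministic automaton that bounds its length and prescribes a prefix, and fix the letters one at a time.

## 3. Normal Forms

In this section, we simplify first the sentence and then the chain. A sentence is *basic* if $r=1$ and its tuples mention only sampled variables.

**Lemma 3.1.** *From $\varphi$ one can compute finitely many basic sentences such that, for every chain and every $\ell$, $\varphi$ holds at all tuples of length at most $\ell$ if and only if they all do.*

*Proof.* Replace each $x_a$ occurring in the tuples by a new sampled variable $y\sim_Zx_a$, where $Z$ ticks everywhere and records all propositions of $\varphi$.

On each side, partition the tapes into *blocks* according to the variable they mention. Then $p^\pm(u)$ factors over the blocks of its side. A *cell* is a nonempty intersection of a $+$-block and a $-$-block. Consider the following almost-sure conditions, for $|u|\le\ell$:

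- (i) if $u$ is supported on a block of one side, then its probability on that side factors over the cells;
- (ii) if $u$ is supported on a cell, then $p^+(u)=p^-(u)$.

Together they imply $p^+(u)=p^-(u)$ for all $|u|\le\ell$. Conversely, these equalities include (ii). They also imply (i), because the cells of a block lie in different blocks of the other side.

For each block, condition (i) involves a single $x_a$, which has distribution $\mathcal M$. It is therefore expressed by a basic sentence with $x_1$ unused, one sampled variable on one side, and one per cell on the other.

For each cell and each $u$, condition (ii) has the form $f(x_a)=f'(x_b)$, where $f$ and $f'$ are posterior probabilities. If $a=b$, it is again basic. Otherwise, let $W^1,\dots,W^s$ label the path from $x_a$ to $x_b$ in the tree of quantifiers.

The joint distribution on each edge is symmetric. So the variables on this path form a Markov process whose transition operators are the conditional expectations $\mathbb E_{W^i}$. In $L^2(\mathcal M)$,

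$$\mathbb E\big(f(x_a)-f'(x_b)\big)^2=\|f\|^2+\|f'\|^2-2\langle f,\mathbb E_{W^1}\cdots\mathbb E_{W^s}f'\rangle .$$

An orthogonal projection strictly shortens every vector that it does not fix. By Cauchy–Schwarz, this expression thus vanishes exactly when $f=f'$ and every $\mathbb E_{W^i}$ fixes $f$. By the case $s=1$, this means that for every $i$ we have $f(x)=f'(x')$ almost surely when $x'\sim_{W^i}x$. These are $s$ basic sentences. ∎

The next lemma is the construction of Courcoubetis and Yannakakis [CY95].

**Lemma 3.2.** *Given $\mathcal M$ and finitely many observers, one can compute a chain $(Q,P,q_0)$ and maps $O\colon Q\to\Sigma_O\cup\{\varepsilon\}$ with the following properties. All states are reachable from the initial state $q_0$. Applying the maps letter by letter to a random run gives the same joint distribution of observations as in $\mathcal M$. For fixed observers, the construction takes polynomial time.*

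*Proof.* Treat temporal subformulas from the inside out, adding the current truth value as a bit to the state. For past operators, the bit is updated deterministically.

For next and until, the bit at position $n$ depends only on the run from $n$ onwards. The earlier bits are determined by it and by the states up to $n$. So the enriched process is again a Markov chain, and its probabilities are obtained from reachability probabilities.

In the end, the state determines ticks and recorded letters. Add an initial state mapped to $\varepsilon$ by all observers, and delete unreachable states. ∎

In Sections 4 and 5, we fix such a chain and a basic sentence with prefix $\forall^{\mathrm{as}}x.\ \forall^{\mathrm{as}}x'\sim_Wx$. Variables now range over runs $x=x(0)x(1)\cdots\in Q^\omega$.

Let $\mathbb P_q$ be the distribution of runs from $q$, and let $\lambda=|Q|^{-1}\sum_q\mathbb P_q$. As all states are reachable, every observation is $\lambda$-almost surely infinite.

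## 4. Posteriors Given Infinite Observations

In this section, we characterize the linear relations that hold almost surely between the posteriors of several observers.

### 4.1. One Observer

Fix an observer $Z$. For $z\in\Sigma_Z\cup\{\varepsilon\}$, let $D_z$ be the diagonal indicator matrix of $\{q: Z(q)=z\}$. Put

$$H=(I-D_\varepsilon P)^{-1},\qquad M_z=HD_zP\quad(z\in\Sigma_Z),$$

and extend $M$ multiplicatively to words. Then $M_v(q,r)$ is the probability, from $q$, that the observation starts with $v$ and that $r$ is the state just after $v$ is completed.

Let $\lambda_Z$ be the distribution of $Z(x)$ under $\lambda$, and abbreviate $\lambda_Z(v\Sigma_Z^\omega)$ to $\lambda_Z(v)$. For a measurable set $E$ of runs, let $b_q^E$ be the density with respect to $\lambda_Z$ of the measure
$$\mathcal B\mapsto\mathbb P_q(E\cap Z^{-1}\mathcal B).$$
The *likelihood vector* is $\beta(\zeta)=(b_q^{Q^\omega}(\zeta))_q$. Its entries sum to $|Q|$, and $0\le b_q^E\le\beta_q$. Finally, define

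$$\rho_v=|Q|^{-1}\mathbf 1^{\mathsf T}M_v,\qquad U_Z=\operatorname{span}\{M_v\mathbf 1: v\in\Sigma_Z^*\}.$$

By the Markov property, $\mathcal B\mapsto\lambda_Z(v\mathcal B)$ has density $\rho_v\beta$.

Let $n$ be a position of a run $x$, and put $q=x(n)$ and $v=Z(x(0)\cdots x(n-1))$. We call $n$ *$\delta$-good for $Z$* if

$$\beta_q\big(Z(x(n)x(n+1)\cdots)\big)\ge\delta\quad\text{and}\quad \rho_vb\ge\delta\,\lambda_Z(v)\,b_q\ \text{ for all nonnegative }b\in U_Z .$$

Part (1) of the next lemma adapts a martingale argument from the theory of random matrix products [Fur63, BL85].

**Lemma 4.1.** *For $\lambda_Z$-almost every $\zeta$, as $v$ runs through the prefixes of $\zeta$, the following hold.*

1. *We have $\beta(\zeta)\in U_Z$. For every $b\in U_Z$, there are bounded reals $\kappa_v$ with $M_vb/\lambda_Z(v)-\kappa_v\beta(\zeta)\to0$.*
2. *Let $O$ be an observer and $n\in\mathbb N$. The $\lambda$-probability that $v\sqsubseteq Z(x)$ and $O$ has emitted at most $n$ letters when $v$ is completed is $o(\lambda_Z(v))$.*

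*Moreover, there is a constant $c$ such that, for all $\delta>0$ and $\ell\in\mathbb N$:*

3. *under $\lambda$, the expected number of positions below $\ell$ that are not $\delta$-good is at most $c\delta\ell$.*

*Proof.* (1) The vectors $\beta^v=M_v\mathbf 1/\lambda_Z(v)\in U_Z$ form a bounded martingale converging to $\beta(\zeta)$. By linearity, it suffices to treat $b=M_s\mathbf 1$. Put $\kappa_v=\lambda_Z(vs)/\lambda_Z(v)\le1$. Then

$$M_vb/\lambda_Z(v)-\kappa_v\beta^v=\kappa_v(\beta^{vs}-\beta^v),$$

where both sides are read as zero if $\kappa_v=0$.

The squared norm of the right side is at most the conditional expectation, given $v$, of the squared increment of the martingale over the next $|s|$ steps. By orthogonality of increments, these conditional expectations have summable means. So they tend to zero almost surely.

(2) Let $E_\ell$ be the event that $O$ has emitted at most $n$ letters when $Z$ completes its $\ell$-th letter. These events decrease to a null set. For $|v|\ge\ell$ we have $\lambda(E_{|v|}\mid v)\le\lambda(E_\ell\mid v)$. The right side tends to $\lambda(E_\ell\mid\zeta)$, which tends to zero almost surely as $\ell\to\infty$.

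(3) Given $x(n)=q$, the first condition fails with probability $\int_{\beta_q<\delta}\beta_q\,d\lambda_Z\le\delta$.

For the second, every $b\in U_Z$ satisfies $b_r=(Pb)_r$ whenever $Z(r)=\varepsilon$. If $H(r,q)>0$, there is a path from $r$ to $q$ on which every state before the last is mapped to $\varepsilon$. Hence there is $\gamma>0$ with $b_r\ge\gamma H(r,q)b_q$ for all $r,q$ and all nonnegative $b\in U_Z$. This gives
$$\rho_vb\ge\gamma\,(\rho_vH)_q\,b_q .$$

So failure implies $(\rho_vH)_q<\delta\lambda_Z(v)/\gamma$. But $(\rho_vH)_q$ is the expected number of positions with past observation $v$ and current state $q$. Summing over $q$ and $|v|<\ell$ bounds the expected number of failures by $\delta|Q|\ell/\gamma$. ∎

### 4.2. Two Runs with a Common Observation

Let $\nu$ be the distribution of $(x,x')$ when $x$ is drawn from $\lambda$ and $x'$ is drawn from $\lambda$ given $W(x')=W(x)$. Let $\beta$ refer to $W$, and put $\mathbb P_q^\zeta=\beta_q(\zeta)\,\mathbb P_q(\cdot\mid W=\zeta)$. Then

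$$\nu=|Q|^{-2}\sum_{q,q'}\int\mathbb P_q^\zeta\otimes\mathbb P_{q'}^\zeta\;d\lambda_W(\zeta). \tag{2}$$

The distribution of $(x,x')$ in the semantics has the same null sets as the summand for $(q_0,q_0)$. Up to a constant, it differs from that summand by the density $1/\beta_{q_0}(\zeta)$.

We traverse the two runs as follows. At a pair of states $(q,q')$:

- if $W(q)=\varepsilon$, advance $x$;
- otherwise, if $W(q')=\varepsilon$, advance $x'$;
- otherwise $W(q)=W(q')$, and we advance both.

These moves, along transitions of positive probability, define a graph on $Q\times Q$. We identify $(x,x')$ with its path $\omega=\pi_0\pi_1\cdots$ in that graph. This process need not be Markov, but its null sets behave as if it were.

**Lemma 4.2.** *Let $\pi\to\pi'$ be an edge and $\mathcal B$ a measurable set of paths starting in $\pi'$. Then $\nu(\pi\mathcal B)=0$ if and only if $\nu(\mathcal B)=0$.*

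*Proof.* Let $E$ be a set of runs starting in $r$. If $W(q)=\varepsilon$, then $\mathbb P_q^\zeta(qE)=P(q,r)\,\mathbb P_r^\zeta(E)$. So for an edge that moves only one run, from $q$ to $r$, we get $\nu(\pi\mathcal B)=P(q,r)\,\nu(\mathcal B)$.

If $W(q)=z\ne\varepsilon$, then
$$(\rho_z\beta(\zeta))\,\mathbb P_q^{z\zeta}(qE)=P(q,r)\,\mathbb P_r^\zeta(E).$$
So for a joint move $(q,q')\to(r,r')$, equation (2) gives

$$\nu(\pi\mathcal B)=\int_{\mathcal B}\frac{P(q,r)P(q',r')}{\rho_z\beta(W(x))}\,d\nu .$$

The denominator is at least $P(q,r)\beta_r(W(x))/|Q|$, which is positive almost everywhere on $\mathcal B$. ∎

Thus, if a property holds for almost every path, then for almost every path it holds for all suffixes and all extensions to the left. Let $\Pi$ be the set of pairs $\pi$ with $\nu(\pi_0=\pi)>0$. Almost every path stays in $\Pi$, and we restrict the graph to $\Pi$.

### 4.3. Several Observers

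We mark objects belonging to $Z_j$ with the index $j$. Let $\zeta_j(\omega)$ be the $Z_j$-observation of the run to which $y_j$ is attached. Under $\nu$, it has distribution $\lambda_j$.

For an edge $e$, let $e^j$ be the $Z_j$-image of the state left by that run, or $\varepsilon$ if that run does not move. Extend this notation to words $w$ of edges. On $\mathbb R^{\Pi\times Q^m}$, define, for $e=(\pi,\pi')$,

$$F_e=\chi_\pi\chi_{\pi'}^{\mathsf T}\otimes\bigotimes_jM^j_{e^j},\qquad g(\omega)=\chi_{\pi_0}\otimes\bigotimes_j\beta^j(\zeta_j(\omega)),\qquad U=\mathbb R^\Pi\otimes\bigotimes_jU_j .$$

Put $c_w(\omega)=\prod_j\rho^j_{w^j}\beta^j(\zeta_j(\omega))$. By the Markov property, for almost every $\omega$,

$$F_wg(\omega)=c_w(\omega)\,g(w\omega)\ \text{ if $w\omega$ is a path},\qquad F_wg(\omega)=0\ \text{ otherwise.} \tag{3}$$

A subspace is *invariant* if every $F_e$ maps it into itself. Let $V$ be the least subspace containing $g(\omega)$ for almost every $\omega$. It is invariant by (3) and Lemma 4.2.

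For $\pi\in\Pi$, let $\hat\pi=(\pi,q_1,\dots,q_m)$, where $q_j$ is the component of $\pi$ to which $y_j$ is attached. Split a path as $\omega=w_n\omega_n$ after $n$ edges, and put $\Lambda_n=\prod_j\lambda_j(w_n^j)$.

**Lemma 4.3.** *For almost every $\omega$, there are $\delta>0$ and infinitely many $n$ such that*

$$c_{w_n}(\omega_n)\ge\delta\Lambda_n\quad\text{and}\quad\mathbf 1^{\mathsf T}F_{w_n}h\ge\delta\Lambda_n\,h(\hat\pi_n)\ \text{ for all nonnegative }h\in U .$$

*Proof.* Suppose that after $n$ steps, both runs are at positions that are $\delta'$-good for every $Z_j$, with $\delta'\le1$. Applying the definition to one tensor coordinate at a time gives both inequalities with $\delta=(\delta')^{2m}$. It remains to find such steps.

The first $\ell$ ticks of $W$ take expected time at most $c'\ell$, for a constant $c'$. Fix $\eta>0$. With probability at least $1-\eta$, they occur within the first $c'\ell/\eta$ positions.

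By Lemma 4.1(3) and Markov's inequality, there is $\delta'>0$, independent of $\ell$, with the following property. With probability at least $1-\eta$, fewer than $\ell/4$ of these positions fail to be $\delta'$-good for some $Z_j$.

Both bounds apply to both runs. So with probability at least $1-4\eta$, there is $i\in(\ell/2,\ell]$ such that the $i$-th tick of $W$ is good in both. The traversal visits these two ticks simultaneously. By the reverse Fatou lemma, infinitely many such $i$ exist with probability at least $1-4\eta$. As $\eta$ was arbitrary, the claim follows. ∎

We call these $n$ *good times*. They allow us to test inclusions $V\subseteq Y$ without computing $V$.

**Lemma 4.4.** *An invariant subspace $Y$ contains $V$ if and only if there is a vector $h\in Y\cap U$ with $h\ge0$ and $h(\hat\pi)\ge1$ for all $\pi\in\Pi$.*

*Proof.* Suppose $V\subseteq Y$. Almost surely $g(\omega)\in U$, and its entry at $\hat\pi_0$ is positive. So a multiple of $\int g\,d\nu$ is as required.

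Conversely, let $h$ be given. Expand it in tensor products of basis vectors and apply Lemma 4.1(1) to each factor. For almost every $\omega$, this yields bounded reals $\kappa_n$ with

$$F_{w_n}h/\Lambda_n-\kappa_n\,g(\omega)\to0 .$$

At good times, the entries of the first term sum to at least $\delta$. Those of $g(\omega)$ sum to $|Q|^m$. Hence $\kappa_n$ is bounded away from zero at large good times. The first term lies in the closed subspace $Y$, so $g(\omega)\in Y$. ∎

**Remark 4.5.** The lemma also computes $\Pi$, which alternatively follows from [CK14]. By (2), $(q,q')\notin\Pi$ exactly when $\beta_q\beta_{q'}=0$ almost everywhere, where $\beta$ refers to $W$.

Apply this section with the identity map on $Q$ as the common observer, and with $m=2$ and $Z_1=Z_2=W$. In that instance, the set of pairs is just the diagonal. The condition says that its space $V$ lies in the largest invariant subspace on which all coordinates $(\pi,q,q')$ vanish. Lemma 4.4 tests this by a linear program.

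## 5. Eliminating Unbounded Drift

In this section, we turn the conclusion of the sentence into inclusions of $V$ in invariant subspaces. We then show how to test infinitely many such inclusions at once.

### 5.1. True Futures

Fix a side and a sampled variable $y_j$, and omit the sign. Let $J_j$ be the set of tapes that mention $y_j$ on this side. Define a matrix over $K$, indexed by $Q\times2^{J_j}$, by

$$T^j\big((q,J),(r,J')\big)=P(q,r)\prod_{i\in J}O_i(q)$$

if $J'\subseteq J$ and $O_i(q)\ne\varepsilon$ for all $i\in J\setminus J'$. All other entries are zero. The factor $O_i(q)$ is written on tape $i$. Intuitively, $J$ contains the tapes still being recorded, and recording may stop after any letter.

A sequence of states, together with the first set, the last set, and the recorded tuple, determines all intermediate sets. So each coefficient of $(D_\varepsilon T^j)^n$ is bounded by the corresponding entry of $(D_\varepsilon P)^n$. Here the $D_z$ belong to $Z_j$ and act on the state component. We may therefore define

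$$N^j_z=\sum_{n\ge0}(D_\varepsilon T^j)^nD_zT^j=(I-D_\varepsilon T^j)^{-1}D_zT^j$$

and extend it multiplicatively to words. For the same reason, the coefficients of $N_v^j$ are bounded by the corresponding entries of $M_v^j$.

Let $E_u$ be the event that $u_i\sqsubseteq O_i(x)$ for all $i$, and let $\operatorname{supp}u=\{i:u_i\ne\varepsilon\}$. Define

$$t^j(\zeta)(q,J)=\sum_{\operatorname{supp}u=J}b_q^{E_u}(\zeta)\,u,$$

where the densities refer to $Z_j$. For almost every $\zeta$,

$$N_v^j\,t^j(\zeta)=(\rho^j_v\beta^j(\zeta))\;t^j(v\zeta). \tag{4}$$

To see this, take the coefficient of $u$ in row $(q,\operatorname{supp}u)$. On both sides, it is a density of $\mathcal B\mapsto\mathbb P_q(E_u\cap Z_j^{-1}(v\mathcal B))$. On the left, the run is split at the completion of $v$, and $u$ is split uniquely into the part already emitted and the remainder.

On each side, form
$$\chi_\pi\chi_{\pi'}^{\mathsf T}\otimes\bigotimes_jN^j_{e^j}\qquad\text{and}\qquad\chi_{\pi_0}\otimes\bigotimes_jt^j(\zeta_j(\omega)).$$
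Different factors use disjoint tapes, so these Kronecker products multiply factor by factor. Their coordinates are indexed by $\Pi\times Q^m\times2^{\{1,\dots,k\}}$.

Call a coordinate *active* if its set of tapes is nonempty. On the remaining coordinates, both sides reduce to $F_e$ and $g(\omega)$. Keeping the active coordinates of both sides and one copy of the others, we obtain

$$N_e=\begin{pmatrix}A_e&C_e\\0&F_e\end{pmatrix},\qquad t(\omega)=\binom{a(\omega)}{g(\omega)}.$$

All coefficients of $t(\omega)$ lie in $[0,|Q|^m]$. Let $\alpha$ be the row vector with entry $\pm1$, according to the side, at the active coordinates $((q_0,q_0),q_0,\dots,q_0,J)$, and zero elsewhere. We also write $\alpha$ for its active part.

**Lemma 5.1.** *Let $u\in\mathbb M$.*

1. *Equation (3) holds with $N$ and $t$ in place of $F$ and $g$.*
2. *The sentence holds at $u$ if and only if $(\alpha t(\omega))[u]=0$ for almost every $\omega$.*
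3. *For almost every $\omega$, we have $\|A_{w_n}[u]\|=o(\Lambda_n)$.*

*Proof.* Part (1) follows from (4).

For (2), the posterior of $E$ given $Z_j=\zeta$ is $b^E_{q_0}(\zeta)/\beta^j_{q_0}(\zeta)$. So on paths starting in $(q_0,q_0)$,

$$(\alpha t(\omega))[u]=\big(p^+(u)-p^-(u)\big)\prod_j\beta^j_{q_0}(\zeta_j(\omega)),$$

and the product is almost surely positive. On all other paths, $\alpha t(\omega)=0$.

For (3), a nonzero entry of $A_{w_n}[u]$ is a product of one coefficient from each $N^j_{w_n^j}$. The $j$-th factor is at most $|Q|\lambda_j(w_n^j)$. Some tape $i$ is still being recorded at the end. The factor containing that tape counts only runs on which $O_i$ has emitted at most $|u|$ letters. By Lemma 4.1(2), this factor is $o(\lambda_j(w_n^j))$. ∎

### 5.2. Formal Futures

Let $\mathcal T_u$ be the real vector space of all $t=\binom ah$, with $a$ a vector over $K$ and $h$ real, such that

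$$(\alpha N_wt)[u]=0\quad\text{for all words }w\text{ of edges}.$$

No positivity is required of $a$. The space $\mathcal T_u$ is closed under every $N_e$. Hence its projection $V_u$ to the $h$-component is invariant.

**Lemma 5.2.** *The sentence holds at $u$ if and only if $V\subseteq V_u$.*

*Proof.* Suppose it holds at $u$. Lemmas 5.1(1), 5.1(2), and 4.2 give $t(\omega)\in\mathcal T_u$ almost surely. Hence $V\subseteq V_u$.

Conversely, choose a real-linear map $G$ on $V$ with $\binom{Gh}{h}\in\mathcal T_u$ for all $h\in V$. For almost every $\omega$ and every $n$, we have $g(\omega_n)\in V$, and therefore

$$c_{w_n}(\omega_n)\,(\alpha t(\omega))[u]=(\alpha N_{w_n}t(\omega_n))[u]=\Big(\alpha A_{w_n}\big(a(\omega_n)-Gg(\omega_n)\big)\Big)[u].$$

The tuple $u$ has finitely many factorizations, and each coefficient of $a(\omega_n)-Gg(\omega_n)$ is bounded independently of $n$. By Lemma 5.1(3), the right side is $o(\Lambda_n)$. At good times, $c_{w_n}(\omega_n)\ge\delta\Lambda_n$. Hence $(\alpha t(\omega))[u]=0$. ∎

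It remains to handle all $u$ simultaneously. Extend $w\mapsto N_w$ linearly to real linear combinations $\xi$ of words, with blocks $A_\xi$, $C_\xi$, and $F_\xi$. Let

$$\mathcal I=\{F_\xi : A_\xi[\bar\varepsilon]=0\}.$$

This is a space of real matrices, closed under multiplication by each $F_e$. For a subspace $Y$, let $\mathcal IY$ be the span of all $Fh$ with $F\in\mathcal I$ and $h\in Y$. We call $Y$ *stable* if it is invariant and $\mathcal IY=Y$.

If $X$ is invariant, then $X\supseteq\mathcal IX\supseteq\mathcal I^2X\supseteq\cdots$ is a chain of invariant subspaces. After at most $\dim X$ steps, it reaches the largest stable subspace of $X$, which we call $\operatorname{core}(X)$.

**Lemma 5.3.** *The space $V$ is stable.*

*Proof.* Map $\xi$ to the linear map $V\to V/\mathcal IV$ induced by $F_\xi$. This assignment is linear and vanishes whenever $A_\xi[\bar\varepsilon]=0$. It therefore factors through $\xi\mapsto A_\xi[\bar\varepsilon]$. So there is a constant $c$ with

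$$\operatorname{dist}(F_wh,\mathcal IV)\le c\,\|A_w[\bar\varepsilon]\|\,\|h\|\qquad\text{for all $w$ and all }h\in V .$$

Apply this to $w=w_n$ and $h=g(\omega_n)$. By (3) and Lemma 5.1(3),
$$c_{w_n}(\omega_n)\operatorname{dist}(g(\omega),\mathcal IV)=o(\Lambda_n).$$
Passing to good times shows $g(\omega)\in\mathcal IV$ almost surely. Thus $V=\mathcal IV$. ∎

Stability lets us construct one rational formal future that serves for all $u$.

**Lemma 5.4.** *For each stable $Y$, there is a row vector $f_Y$ of series on $k+1$ tapes, the additional tape carrying words of edges, such that for every $u$,*

$$Y\subseteq V_u\iff f_Y[w,u]=0\ \text{ for all }w .$$

*It has a representation of size at most $d$, where $d$ is computable from $|Q|$ and the sentence alone. For rational data, the representation is computable from a basis of $Y$. For a fixed sentence, $d$ is polynomial in $|Q|$ and the computation takes polynomial time.*

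*Proof.* Let $D$ be the total number of entries of $A_e$ and $F_e$. The algebra generated by the pairs $(A_e[\bar\varepsilon],F_e)$ has dimension at most $D$. So it has a basis given by words of length less than $D$. Consequently, $\mathcal I$ has a basis $F_{\xi_1},\dots,F_{\xi_s}$ with $s\le D$, where each $\xi_i$ combines at most $D$ such words and $A_{\xi_i}[\bar\varepsilon]=0$.

Let the columns of $B$ be a basis of $Y$. Since $Y=\mathcal IY$, there are real square matrices $\Theta_i$ with $B=\sum_iF_{\xi_i}B\Theta_i$. Define

$$\Psi(G)=\sum_i(A_{\xi_i}G+C_{\xi_i}B)\Theta_i,\qquad\text{so that}\qquad\sum_iN_{\xi_i}\binom GB\Theta_i=\binom{\Psi(G)}B. \tag{5}$$

The $A_{\xi_i}$ have zero constant term. So if $G$ and $G'$ agree on all coefficients of length less than $\ell$, then $\Psi(G)$ and $\Psi(G')$ agree up to length $\ell$. Hence $\Psi$ has a unique fixed point $G_Y$. Moreover, the iterates of any $G$ eventually agree with $G_Y$ up to any given length. Put

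$$f_Y=\alpha\Big(I-\sum_ee\,N_e\Big)^{-1}\binom{G_Y}B=\sum_ww\;\alpha N_w\binom{G_Y}B .$$

Then $f_Y[w,u]=0$ for all $w$ exactly when the columns of $\binom{G_Y}{B}$ lie in $\mathcal T_u$. This implies $Y\subseteq V_u$.

Conversely, suppose $Y\subseteq V_u$, and choose $G$ such that the columns of $\binom GB$ lie in $\mathcal T_u$. By (5), the same holds for every $\Psi^n(G)$. Membership in $\mathcal T_u$ depends only on coefficients of length at most $|u|$. So it also holds for $G_Y$.

For the size bound, each $N_e$ is built from the $T^j$ by a fixed number of the operations in Section 2.3. Each $N_{\xi_i}$ is a linear combination of at most $D$ products of fewer than $D$ of these matrices. Stacking the columns of $G_Y$ gives

$$\operatorname{vec}G_Y=\Big(I-\sum_i\Theta_i^{\mathsf T}\otimes A_{\xi_i}\Big)^{-1}\operatorname{vec}\sum_iC_{\xi_i}B\Theta_i .$$

The rules of Section 2.3 now yield a representation of polynomial size, with a bound that does not depend on the values of any real entries. The $\xi_i$ and $\Theta_i$ are found by Gaussian elimination. ∎

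## 6. Model-Checking Sampling Sentences

In this section, we combine the linear program of Section 4 with the rational series of Section 5.

**Theorem 6.1.** *Model-checking sampling sentences on finite Markov chains with rational probabilities is decidable. For each fixed sentence, it is decidable in polynomial time.*

*Proof.* By Lemmas 3.1 and 3.2, we may assume the setting of Sections 4 and 5. Compute $\Pi$ by Remark 4.5, set $X=\mathbb R^{\Pi\times Q^m}$, and proceed as follows.

1. Compute $Y=\operatorname{core}(X)$ and a representation of $f_Y$.
2. If $f_Y\ne0$, find $(w,u)$ with $f_Y[w,u]\ne0$ and all components shorter than $d$. Replace $X$ by $X\cap V_u$ and return to step 1.
3. If $f_Y=0$, accept exactly when the linear program of Lemma 4.4 is feasible for $Y$.

The space $X$ is always invariant. In step 2, we have $Y\subseteq X$ and $Y\not\subseteq V_u$, so the dimension of $X$ drops. Hence there are at most $|Q|^{m+2}+1$ rounds.

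If the sentence holds, then $V\subseteq X$ throughout, by Lemma 5.2. As $V$ is stable, $V\subseteq Y$, and the algorithm accepts by Lemma 4.4. Conversely, if it accepts, then $V\subseteq Y$ by Lemma 4.4, and $Y\subseteq V_u$ for all $u$ by Lemma 5.4. So the sentence holds.

To compute $V_u$, note that $(\alpha N_wt)[u]$ depends only on the coefficients of $t$ at the at most $(|u|+1)^k$ suffixes of $u$. The $N_e$ act on these coefficients by rational matrices, obtained from their representations by dynamic programming. In this finite-dimensional space, $\mathcal T_u$ is the largest subspace of the kernel of $t\mapsto(\alpha t)[u]$ that is closed under these matrices. It is computed by linear algebra, as are $U$, $\mathcal I$, and cores. The zero test is effective by Proposition 2.1(1).

For a fixed sentence, all dimensions and all lengths $|u|$ are polynomial. We choose spanning sets among products of polynomially many matrices, and recompute $X$ in each round from the tuples found so far. Bit sizes therefore stay polynomial. Step 2 takes polynomial time by Proposition 2.1(2), and step 3 is a linear program of polynomial size. ∎

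The proof also shows that a violation is visible on short prefixes of the compared observations, although the conditioning observations remain infinite.

**Corollary 6.2.** *For each sampling sentence $\varphi$, one can compute a polynomial $d_\varphi$ with the following property. If a chain with $n$ states and arbitrary real probabilities violates $\varphi$, then $\varphi$ fails at some $u$ with $|u|\le d_\varphi(n)$.*

*Proof.* By Lemma 3.1, assume that $\varphi$ is basic. Apply Lemma 5.4 to the stable space $V$. By Lemma 5.2, $f_V\ne0$. Proposition 2.1(1) gives a nonzero coefficient $f_V[w,u]$ with $|u|<d$. Hence $V\not\subseteq V_u$, and $\varphi$ fails at $u$. ∎

A *parametric chain* has probabilities that are rational polynomials in finitely many real parameters. For example, the parameters may describe memoryless randomized schedulers.

**Corollary 6.3.** *Given a parametric chain and a sampling sentence, the set of parameter values that yield a Markov chain satisfying the sentence is effectively semialgebraic. In particular, Boolean combinations of sampling sentences remain decidable under arbitrary quantifier alternation over the parameters.*

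*Proof.* The probabilities produced by Lemma 3.2 are first-order definable from the parameters over the real field. We distinguish finitely many cases according to the resulting graph and, using Remark 4.5, the set $\Pi$.

By Corollary 6.2 and Lemma 5.2, a basic sentence holds exactly when the linear program of Lemma 4.4 is feasible for
$$Y=\bigcap_{|u|\le d_\varphi(n)}V_u.$$
In defining $U$, the $V_u$, and the subspaces of Remark 4.5, it suffices to use words no longer than the dimension of the respective space. So all conditions are first-order, and Tarski's quantifier elimination applies. ∎

## 7. Limits of Decidability

In this section, we show that neither the restriction to one observer per quantifier nor the almost-sure reading can be dropped.

**Theorem 7.1.** *Each of the following extensions makes model-checking undecidable, already for a fixed sentence whose clocks are $\Gamma$-changepoints for sets $\Gamma$ of propositions:*

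1. *allowing one quantifier to condition on two observers;*
2. *replacing $\forall^{\mathrm{as}}$ by "with positive probability".*

*Proof.* A chain can write letters from $\{0,1,\#\}$ to two channels at independent rates. To write on channel $i$, it flips a proposition $c_i$ and sets two data propositions. The observer $Z_i$ uses $\Gamma=\{c_i\}$ and records the data. At position zero, both observers record the same dummy letter.

Let $g_0,g_1\colon\{1,\dots,n\}^*\to\{0,1\}^*$ be an instance of Post's correspondence problem. Our chains generate a nonempty index word $s=i_1\cdots i_\ell$ letter by letter. Each such word has positive probability, and generation stops almost surely.

(1) The chain first chooses a fair bit $b$ and keeps it in a proposition. An observer Bit with $\Gamma=\emptyset$ records this proposition. The chain writes $0^{i_1}1\cdots0^{i_\ell}1\#^\omega$ to channel 1 and $g_b(s)\#^\omega$ to channel 2. The sentence

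$$\forall^{\mathrm{as}}x.\ \mathsf Sy\sim_{Z_1,Z_2}x.\ \mathrm{Bit}[y]\approx\mathrm{Bit}[x]$$

says that the two observations almost surely determine $b$. This is true exactly when no $s$ satisfies $g_0(s)=g_1(s)$.

(2) The chain writes $g_0(s)\#^\omega$ to channel 1 and $g_1(s)\#^\omega$ to channel 2. Then $Z_1[x]\approx Z_2[x]$ holds with positive probability exactly when the instance has a solution. ∎

**Remark 7.2.** Independence of two observers is decidable in polynomial time by Theorem 6.1. Its possibilistic counterpart asks whether the pairs of observations of the fair traces form a Cartesian product. This is a $\forall\forall\exists$ sentence of HyperLTL with stuttering.

A transition system with an LTL fairness condition can generate any relation $R\subseteq\Sigma^\omega\times\Sigma^\omega$ accepted by a two-tape Büchi automaton. Fix $0\in\Sigma$, where $|\Sigma|\ge2$. Take $\{(0v,0v'):(v,v')\in R\}$ and add all pairs in which some component does not start with $0$. The result is a Cartesian product exactly when $R$ is universal. Universality is $\Pi^1_2$-complete [Fin09], so the possibilistic problem is $\Pi^1_2$-hard.

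## 8. Conclusion

On finite Markov chains, equalities between conditional distributions of asynchronous observations are decidable, provided each quantifier conditions on one observer of one almost-surely quantified trace. For fixed PLTL observers, this puts probabilistic noninterference given an infinite public input stream in polynomial time, with any fixed number of secret and output channels on separate clocks.

Two questions remain open. We do not know the exact degree of undecidability when a quantifier conditions on two observers. We also do not know whether decidability survives when a sampled trace is conditioned on another sampled trace.

## References

- [ACM24] V. Arvind, A. Chatterjee, P. Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. FOCS 2024.
- [BBST24] A. Bombardelli, L. Bozzelli, C. Sánchez, S. Tonetta. Unifying asynchronous logics for hyperproperties. FSTTCS 2024.
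- [BL85] P. Bougerol, J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.
- [BPS21] L. Bozzelli, A. Peron, C. Sánchez. Asynchronous extensions of HyperLTL. LICS 2021.
- [CF26] M. Carelli, B. Finkbeiner. Disintegration temporal logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.
- [CK14] T. Chen, S. Kiefer. On the total variation distance of labelled Markov chains. CSL-LICS 2014.
- [CS10] M. Clarkson, F. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.
- [CY95] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42(4), 1995.
- [Fin09] O. Finkel. Highly undecidable problems for infinite computations. *RAIRO Theor. Inform. Appl.* 43(2), 2009.
- [Fur63] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.
- [GDA+23] L. Gerlach, O. Dobe, E. Ábrahám, E. Bartocci, B. Bonakdarpour. Introducing asynchronicity to probabilistic hyperproperties. QEST 2023.
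- [Gra92] J. W. Gray III. Toward a mathematical foundation for information flow security. *J. Comput. Secur.* 1, 1992.
- [HK91] T. Harju, J. Karhumäki. The equivalence problem of multitape finite automata. *Theor. Comput. Sci.* 78(2), 1991.
- [HO08] J. Halpern, K. O'Neill. Secrecy in multiagent systems. *ACM Trans. Inf. Syst. Secur.* 12(1), 2008.
- [NSH13] T. M. Ngo, M. Stoelinga, M. Huisman. Confidentiality for probabilistic multi-threaded programs and its verification. ESSoS 2013.
- [RZ26a] G. Regaud, M. Zimmermann. The complexity of generalized HyperLTL with stuttering and contexts. *Log. Methods Comput. Sci.* 22(4:13), 2026. arXiv:2504.08509.
- [RZ26b] G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.
- [Wor13] J. Worrell. Revisiting the equivalence problem for finite multitape automata. ICALP 2013.
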